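# Constrained Convex Optimization under $(H_0,H_1)$-Smoothness: Optimal Rates and an Exponential Gain from Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function is $(H_0,H_1)$-smooth if $\|\nabla^2f(x)\|\le H_0+H_1(f(x)-f^*)$. Lobanov showed that unconstrained minimization takes $O(\sqrt{H_0R^2/\varepsilon}+\kappa^{3/5})$ gradient queries, where $\kappa=H_1R^2$, however large the initial gap $\Delta_0$ is. We ask what remains of this guarantee when the inequality, the minimum, and the queries all refer to a convex feasible set of diameter $R$. In general, no gap-free bound exists. With $\Lambda=1+\log(\Delta_0/\varepsilon)$, the optimal $H_1$-dependent term is $\Theta(\sqrt{\kappa\Lambda}+\Lambda/\log(2+\Lambda/\kappa))$, and even a planar disc requires $\Omega(\log\Lambda)$ queries. Polytopes do admit gap-free bounds, and randomization can improve them exponentially. On a simplex with $n$ vertices, with the other parameters fixed, the deterministic complexity is $\Theta(n)$ and the randomized complexity is $\Theta(\log n)$. Finally, if the gradient vanishes at the solution, a gap-free bound holds on every set, but its optimal order is $\kappa^{3/4}$ rather than $\kappa^{3/5}$.

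## 1 Introduction

In classical smooth convex optimization, a known convex constraint does not change the order of the oracle complexity. Projected accelerated methods use $O(\sqrt{LR^2/\varepsilon})$ queries, need smoothness only on the feasible set, and are unaffected by the initial gap [2].

Generalized smoothness lets the curvature decrease as a solution is approached. We study the gap-dependent condition [3, 4]
$$\|\nabla^2f(x)\|\le H_0+H_1(f(x)-f^*).\tag{1}$$
Lobanov [1] obtained accelerated rates for this class. His Appendix F also removes the initial gap from the complexity, and shows that the resulting term $(H_1R^2)^{3/5}$ is optimal for deterministic methods.

That argument applies (1) throughout a ball around the minimizer, at points the algorithm never visits. In a constrained problem these points may be infeasible. This suggests our main question:

> *Can the initial gap still be removed when (1) holds on the feasible set, and at what cost?*

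One might expect that inserting projections is enough. We show that it is not, and that the answer depends on the geometry of the set, on whether the constraint is active, and on whether the method is randomized.

## 2 Related Work and Main Contributions

**Table 1.** Query bounds, with the common term $\sqrt{H_0R^2/\varepsilon}$ omitted. In the first two rows, $R$ bounds the initial distance to a solution.

| Reference | Setting | Upper bound | Matching lower bound? |
|---|---|---|---|
| [1] | $\mathbb R^d$ | $\sqrt\kappa\,\Lambda$ | linear-span methods, bounded $\Lambda$, up to logarithms |
| [1] | $\mathbb R^d$ | $\kappa^{3/5}$ | deterministic methods |
| Theorems 1, 4 | any set | $\sqrt{\kappa\Lambda}+\frac{\Lambda}{\log(2+\Lambda/\kappa)}$ | randomized methods |
| Theorems 2, 4 | simplex, deterministic | $n+\kappa^{3/4}$ | in $n$ |
| Theorems 2, 4 | simplex, randomized | $\kappa^{3/4}\log n$ | in $n$ |
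| Theorems 3, 4 | Euclidean ball | $\kappa^{3/4}+\log\Lambda$ | in $\Lambda$ |
| Theorem 5 | any set, $\nabla f(x^*)=0$ | $\kappa^{3/4}$ | randomized methods |

**Generalized smoothness.** The closest work is [1]. Its Appendix F charges reduced steps to the decrease of a potential, which gives a count of the form $\kappa h+\Lambda/h$ for $h=O(\kappa^{-1/3})$. We use the same accounting idea. An extra term in the potential lets us handle constraints and every $h\le1/2$.

Podlipnova et al. [5] study unconstrained block methods under (1). Rudomanov et al. [6] determine, up to a logarithm, the unconstrained gap-free complexity of the gradient-dependent $(L_0,L_1)$ class. Their finite-sum sequel [7] lists constraints as an open direction. Richtárik et al. [8] allow constraints but impose $(L_0,L_1)$-smoothness on the whole space. Drori [9] showed that a smooth convex function on a convex set need not extend to the whole space with the same constant. Under (1), the domain changes the order of the complexity.

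**Randomization.** Randomization does not improve the dimension-free rates of the classical Euclidean convex classes [10, 11]. It does help for finite sums [12], for nonsmooth nonconvex problems [13], and within restricted families of gradient methods [14]. Our separation concerns one differentiable convex function, an exact oracle, and all deterministic methods with feasible queries. The random choice in our algorithm is in the spirit of randomized linear programming [15]. Our lower bounds use the template of smoothed maxima that reveal one piece at a time [10, 16], with geometrically decreasing weights as in [1].

## 3 Problem Setup

We minimize a convex differentiable function $f:\mathbb R^d\to\mathbb R$ over a compact convex set $Q$ of diameter at most $R$. Fix a minimizer $x^*\in Q$ and write
$$f^*=f(x^*),\qquad F=f-f^*,\qquad G=H_0+H_1F,$$
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

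**Assumption 1 ($(H_0,H_1)$-smoothness on $Q$).** For all $x,y\in Q$,
$$D_f(y,x)\le\tfrac12\max\{G(x),G(y)\}\,\|y-x\|^2.$$

For $C^2$ functions, Assumption 1 follows from (1) on $Q$ because $G$ is convex. The two are equivalent when $Q$ has interior points. The one-sided local model in [1] uses only $G(x)$ and agrees with (1) up to constants on $\mathbb R^d$. On a constrained set it is a stronger requirement. Our results concern the Hessian condition in the form above.

**Example (Congestion costs).** Let $Q\subset\mathbb R^d_+$ and $f(x)=\sum_it_i(x_i+|x_i|^5)$ with $t_i\ge0$. Since $20s^3\le10(s+s^5)$ for $s\ge0$, Assumption 1 holds with $H_0=10f^*$ and $H_1=10$. On $\mathbb R^d$, the constant $H_0$ must be at least of order $\max_it_i$, which can be arbitrarily larger than $f^*$.

**Oracle model.** A query at $x\in Q$ returns $f(x)$ and $\nabla f(x)$. A method knows $Q,H_0,H_1,\varepsilon$ and must return $x\in Q$ with $F(x)\le\varepsilon$. Only queries are counted. When a starting point $x^0\in Q$ and a bound $\Delta_0\ge\max\{F(x^0),\varepsilon\}$ are supplied, we put $\Lambda=1+\log(\Delta_0/\varepsilon)$. We also set
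$$\kappa=H_1R^2,\qquad N_0=\sqrt{H_0R^2/\varepsilon},\qquad C=e^{\sqrt\kappa}.$$
Enlarging $H_0$ and $H_1$ if necessary, we assume $\kappa\ge1$ and $N_0\ge1$. All implicit constants are absolute, and $P_Q$ is the Euclidean projection.

## 4 Accelerated Algorithms

We begin with a method for arbitrary sets and then use it as a subroutine on polytopes and balls. The proofs are in Appendix A.

### 4.1 Arbitrary Convex Sets

**Algorithm 1: Projected Acceleration with Clipped Coupling**

*Input:* $x^0$, $\Delta_0$, $\varepsilon$, and $h\in(0,1/2]$.

Initialize $x=v=x^0$, $A=R^2/(4\Delta_0)$, and $\bar\theta=h$. While $A<R^2/(2\varepsilon)$:

1. Set $\theta=\min\{h,\ 2\bar\theta,\ 1/(2\sqrt{H_1}\|v-x\|)\}$, with $1/0=\infty$, and $A^+=A/(1-\theta/2)$.
2. Set $y=x+\theta(v-x)$, $v^+=P_Q(v-A^+\theta\nabla f(y))$, and $x^+=x+\theta(v^+-x)$.
3. If $A^+D_f(x^+,y)\le\frac12\|v^+-v\|^2$, *accept*: $(x,v,A,\bar\theta)\gets(x^+,v^+,A^+,\theta)$.
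4. Otherwise *reject*: $A\gets(1-h)A$.

*Return* $x$.

Step 2 is the standard projected accelerated update [17]. The two extra caps on $\theta$ keep $G(y)$ comparable to $G(x)$. The last cap keeps $y$ close to $x$. Closeness is insufficient near the boundary, so the cap $2\bar\theta$ also guarantees a feasible segment on the opposite side of $x$.

**Theorem 1 (Complexity on arbitrary sets).** *Under Assumption 1, a deterministic method built from Algorithm 1 and projected gradient steps finds an $\varepsilon$-solution with*
$$\boxed{N=O(N_0+\Psi),\qquad\Psi:=\sqrt{\kappa\Lambda}+\frac{\Lambda}{\log(2+\Lambda/\kappa)}.}$$

**Proof sketch.** We add $\frac12\|v-x\|^2$ to the usual potential. Its decrease pays for all rejected steps and all steps with $\theta<h$, of which there are $O(\kappa h)$. Every other step increases $\log A$ by at least $h/2$. When $\Lambda\gg\kappa$, a preliminary phase grows $A$ by a factor $\sqrt{\Lambda/\kappa}$ per accepted step.

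### 4.2 Polytopes

The Frank–Wolfe gap $\gamma(v)=\max_{u\in Q}\langle\nabla f(v),v-u\rangle$ is a computable upper bound on $F(v)$. For $K\ge1$, let $\mathrm{Shrink}(v,K)$ run the method of Theorem 1 from $v$, with gap bound $\gamma(v)$ and accuracy
$$\varepsilon'=\max\{H_0/H_1,\ \gamma(v)/(4K\sqrt\kappa)\}.$$
It returns $v$ if $\gamma(v)\le\varepsilon'$. We call a run *final* if $\varepsilon'=H_0/H_1$.

**Algorithm 2: Random Vertex Elimination**

Initialize $S$ as the vertex set of $Q$. While $S\ne\varnothing$:

1. Draw $v$ uniformly from $S$ and compute $x=\mathrm{Shrink}(v,2C)$.
2. If the run was final, leave the loop.
3. Delete from $S$ every $u$ with $\langle\nabla f(x),u-x\rangle>0$.

Apply Theorem 1 from the best point $x$ found, with gap bound $CH_0/H_1$.

**Theorem 2 (Gap-free complexity on polytopes).** *Let $Q$ be a polytope with $n\ge2$ vertices, and let Assumption 1 hold. Algorithm 2 always returns an $\varepsilon$-solution. For each $\rho\in(0,1)$, with probability at least $1-\rho$ its query count is*
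$$\boxed{N=O\big(N_0+\kappa^{3/4}\log(n/\rho)\big).}$$
*There is also a deterministic method that uses $n+O(N_0+\kappa^{3/4})$ queries.*

**Proof sketch.** Along a direction of nonpositive initial slope, $G$ grows by at most a factor $C$. Once $G(x)<G(v)/C$, the single gradient at $x$ therefore deletes every vertex that is no better than $v$. For random $v$, this is at least half of $S$ in expectation.

### 4.3 Euclidean Balls

**Theorem 3 (Complexity on a ball).** *Let $Q$ be a Euclidean ball of diameter $R$, and let Assumption 1 hold. A deterministic method finds an $\varepsilon$-solution with*
$$\boxed{N=O\big(N_0+\kappa^{3/4}+\log\Lambda\big).}$$

**Proof sketch.** After one call to Shrink, full Frank–Wolfe steps converge quadratically until $G\le2H_0$. The use of boundary curvature in such steps goes back to [18].

## 5 Lower Bounds

**Method classes.** We impose no linear-span restriction. A randomized method has a fixed query budget and must succeed with probability at least $1/2$ on each instance.

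**Theorem 4 (Lower bounds under constraints).** *Fix $H_0,H_1,R,\varepsilon$, and consider the functions satisfying Assumption 1.*

*(a) For every $N\ge1$ and $\Delta_0\ge\varepsilon$, there is a simplex $Q$ of diameter $R$ with the following property. Every randomized method making fewer than $N$ queries has an instance with $F\le\Delta_0$ on $Q$ for which, with probability at least $2/3$,*
$$F(x_{\rm out})\ge\frac{\Delta_0}{4}\Big(1+\frac{1100N}{\kappa}\Big)^{-N}.$$
*Consequently, if $\Delta_0\ge8\varepsilon$ and $N-1$ queries suffice on all sets, then $N=\Omega(\Psi)$.*

*(b) On every polytope $Q$, if the initial gap is unrestricted, deterministic methods need at least $\dim Q$ queries.*

*(c) On every simplex with $n$ vertices, if the initial gap is unrestricted, randomized methods need at least $\frac14\lfloor\log_2n\rfloor-1$ queries.*

*(d) On a Euclidean ball of diameter $R$ and dimension at least two, randomized methods need $\Omega(\log\Lambda)$ queries when $\Lambda$ exceeds an absolute constant.*

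The proof is in Appendix B. As in [1], the choice $H_0=\varepsilon/R^2$ isolates the dependence on $H_1$. Part (a) then matches Theorem 1 up to an absolute constant. For bounded $\kappa$ and $N_0$, parts (b) and (c) combine with Theorem 2 to give, on every simplex,
$$\boxed{N_{\rm deterministic}=n+O(1),\qquad N_{\rm randomized}=\Theta(\log n).}$$
On the $\ell_1$-ball in $\mathbb R^d$, the corresponding bounds are $\Theta(d)$ and $O(\log d)$.

## 6 Extension to Inactive Constraints

The instances in Theorem 4 have a nonzero gradient at the solution. Suppose now that $\nabla f(x^*)=0$. To measure how much of the surrounding space the rate of [1] needs, let $Q_w$ be the set of points within distance $w\ge0$ of $Q$.

**Theorem 5 (Gap-free complexity with a stationary minimizer).** *Consider the functions with $\nabla f(x^*)=0$ that satisfy Assumption 1 on $Q_w$.*

*(a) A deterministic method with queries in $Q$ finds an $\varepsilon$-solution with*
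$$\boxed{N=O\big(N_0+\min\{\kappa^{3/4},\ \kappa^{3/5}+R^2/w^2\}\big).}$$

*(b) If $J=\min\{\kappa^{3/4},R^2/w^2\}$ exceeds an absolute constant, there is a simplex $Q$ of diameter $R$ on which randomized methods need $\Omega(J)$ queries. This holds even if queries in $Q_w$ are allowed and a minimizer lies in the relative interior of $Q$.*

For $w=0$, the optimal exponent is therefore $3/4$.

Lobanov [1, Appendix F] proves that, for $H_0=\varepsilon/R^2$ and large $\kappa$, deterministic methods need $\Omega(\kappa^{3/5})$ queries on globally $(H_0,H_1)$-smooth functions with a minimizer within distance $R$. Restricting those functions to a ball and combining with (b) shows that the $H_1$-term in (a) is optimal for deterministic methods at every $w$.

Measured in units of $H_1^{-1/2}$, a width below $\kappa^{1/8}$ brings no improvement in order. The unconstrained rate returns at width $\kappa^{1/5}$.

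## 7 Discussion and Future Work

The dependence on $\kappa$ in Theorems 2 and 3 is not claimed to be optimal. The simplices in Theorems 4(a) and 5(b) have dimension exponential in the number of queries, whereas Theorem 4(b)–(d) applies to standard sets in their natural dimension.

Our lower bounds allow queries only where smoothness is assumed. Our upper bounds count queries, and sampling a surviving vertex may be expensive when $Q$ is given by inequalities. The joint dependence on $n$ and $\kappa$, and efficient implementations for flow polytopes, remain open.

## 8 Conclusion

Constraints change the oracle complexity of $(H_0,H_1)$-smooth convex optimization. We determined its optimal dependence on the initial gap and identified two settings where that dependence disappears. On polytopes, randomization can reduce the resulting cost exponentially. With a stationary minimizer, the cost is of order $\kappa^{3/4}$.

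# Appendix

## A Proofs of the Upper Bounds

### A.1 Consequences of Smoothness

**Lemma 6.** *Under Assumption 1, the following hold for $x,y\in Q$.*

*(a) $G(y)\le e^{\sqrt{H_1}\|y-x\|}\big(G(x)+H_1\langle\nabla f(x),y-x\rangle_+\big)$.*

*(b) $F(x)\le\gamma(x)\le2\sqrt\kappa\,G(x)/H_1$.*

*(c) If $y^-=x-\frac12(y-x)\in Q$ and $H_1\|y-x\|^2\le\frac14$, then $G(y)\le4G(x)$.*

*Proof.* (a) Let $y\ne x$, $a=\sqrt{H_1}\|y-x\|$, and $\varphi(t)=G(x+t(y-x))$. Add Assumption 1 for both orders of a pair of points on the segment. This shows that $\varphi'$ is Lipschitz and $\varphi''\le a^2\varphi$ almost everywhere. Integration by parts gives
$$\varphi(1)=\varphi(0)\cosh a+\varphi'(0)\frac{\sinh a}{a}+\int_0^1\frac{\sinh(a(1-t))}{a}\,(\varphi''-a^2\varphi)\,dt.$$
The integral is nonpositive, and both coefficients are at most $e^a$.

(b) The first inequality is convexity. Let $u$ attain $\gamma(x)$ and put $y=x+\kappa^{-1/2}(u-x)$. Then $H_1\|y-x\|^2\le1$, so
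$$G(y)\le G(x)-\kappa^{-1/2}H_1\gamma(x)+\tfrac12\big(G(x)+G(y)\big).$$
Now use $G(y)\ge0$.

(c) We have $x=\frac13y+\frac23y^-$, so $M=\max\{G(y),G(y^-)\}\ge G(x)$. Therefore
$$\frac M3-G(x)\le H_1\Big(\tfrac13D_f(y,x)+\tfrac23D_f(y^-,x)\Big)\le\frac M{16}.$$
Thus $M\le\frac{48}{13}G(x)$. ∎

### A.2 Proof of Theorem 1

**Proof outline.** Steps 1–3 analyze one run of Algorithm 1. Step 4 chooses its parameters, and Step 5 treats very large gaps.

**Step 1: One trial step.** Here any $\theta\in(0,1]$ and $A^+>0$ are allowed. For $u\in Q$, optimality of the projection gives
$$A^+\theta\langle\nabla f(y),v^+-u\rangle\le\tfrac12\|v-u\|^2-\tfrac12\|v^+-u\|^2-\tfrac12\|v^+-v\|^2.\tag{2}$$
Convexity at $y$ gives
$$f(x^+)\le(1-\theta)f(x)+\theta f(u)+\theta\langle\nabla f(y),v^+-u\rangle+D_f(x^+,y).$$
Hence an accepted step satisfies
$$A^+\big[f(x^+)-(1-\theta)f(x)-\theta f(u)\big]\le\tfrac12\|v-u\|^2-\tfrac12\|v^+-u\|^2.\tag{3}$$

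We claim that
$$A^+\theta^2G(y)\le1\quad\Longrightarrow\quad\text{the step is accepted}.\tag{4}$$
Let $p=x^+-y=\theta(v^+-v)$. Taking $u=v$ in (2) gives $\langle\nabla f(y),p\rangle\le-G(y)\|p\|^2$. If $f(x^+)>f(y)$, then $f(y+tp)=f(y)$ for some $t\in(0,1)$. Assumption 1 would give $0\le(-t+t^2/2)G(y)\|p\|^2<0$. Thus $G(x^+)\le G(y)$, and Assumption 1 implies the acceptance test.

**Step 2: The potential.** Define
$$\Phi=2AF(x)+\tfrac12\|v-x^*\|^2+\tfrac12\|v-x\|^2.$$
Initially $\Phi\le R^2$. Add (3) for $u=x^*$ and $u=x$. Since $(2-\theta)A^+=2A$ and
$$\|v^+-x\|^2=(1-\theta)^{-2}\|v^+-x^+\|^2\ge(1+2\theta)\|v^+-x^+\|^2,$$
every accepted step satisfies
$$\Phi^+\le\Phi-\theta\|v^+-x^+\|^2.\tag{5}$$
A rejection decreases $\Phi$ by $2hAF(x)$. Thus $\Phi\le R^2$ throughout, and the output satisfies $F(x)\le R^2/(2A)\le\varepsilon$.

**Step 3: Counting iterations.** Suppose that $8h^2H_0R^2\le\varepsilon$.

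*Rejections.* Before the first acceptance, $y=x$. Afterwards, the previous accepted iterate (or $x^0$) equals $x-\frac{\bar\theta}{1-\bar\theta}(v-x)$. Since $\theta/2\le\bar\theta$, the point $x-\frac\theta2(v-x)$ is feasible. Lemma 6(c) gives $G(y)\le4G(x)$.

By (4) and $A^+\le4A/3$, a rejection implies $Ah^2G(x)>3/16$. The loop condition gives $Ah^2H_0<1/16$, so $AF(x)>1/(8H_1h^2)$. Each rejection therefore decreases $\Phi$ by at least $1/(4H_1h)$. There are at most $4\kappa h$ of them.

*Accepted steps with $\theta<h$.* Number the accepted steps, and let $s_j=\|v-x\|$ at the start of step $j$. Then $\theta_1=h$. Call step $j$ *clipped* if $\theta_j=1/(2\sqrt{H_1}s_j)<h$. For such a step,
$$\theta_{j-1}s_j^2\ge\tfrac12\theta_js_j^2=\frac1{8H_1\theta_j}.$$
By (5), the sum of $1/\theta_j$ over clipped steps is at most $8\kappa$.

Every other step with $\theta<h$ doubles the preceding value of $\theta$. The steps with $\theta<h$ thus split into runs, each starting at a clipped step $j$. A run of length $l$ satisfies $l\le2^{l-1}<h/\theta_j$. Their total length is at most $8\kappa h$.

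*Accepted steps with $\theta=h$.* Each increases $\log A$ by at least $h/2$. A rejection decreases $\log A$ by at most $2h$, and $A$ never exceeds $3\Delta_0/\varepsilon$ times its initial value. Adding the three counts bounds the number of iterations by
$$28\kappa h+\frac2h\log\frac{3\Delta_0}{\varepsilon}.\tag{6}$$
Each iteration uses two queries.

**Step 4: Restarts.** Put
$$h_0=\min\{1/2,\sqrt{\Lambda/\kappa}\},\qquad h_i=2^{-i}h_0,\qquad\varepsilon_i=\max\{\varepsilon,8h_i^2H_0R^2\}.$$
Run Algorithm 1 with $(h_i,\varepsilon_i)$ for $i=0,1,\dots$, stopping after the first run with $\varepsilon_i=\varepsilon$. Run $i\ge1$ starts from the preceding output with gap bound $\varepsilon_{i-1}$. Run $0$ is skipped if $\varepsilon_0\ge\Delta_0$.

By (6), run $0$ costs $O(\sqrt{\kappa\Lambda}+\Lambda)$. Run $i\ge1$ costs $O(\kappa h_i+1/h_i)$, because $\varepsilon_{i-1}\le4\varepsilon_i$. It takes place only if $1/h_i<\sqrt{32}\,N_0$. The total is
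$$O(N_0+\sqrt{\kappa\Lambda}+\Lambda).\tag{7}$$
This proves the theorem for $\Lambda\le4\kappa$.

**Step 5: The case $\Lambda>4\kappa$.** Set $T=\sqrt{\Lambda/\kappa}>2$, $x=x^0$, and $A=R^2/(2\Delta_0)$. While $A<1/(2TH_0)$, make the trial step with $v=x$, $\theta=1$, and $A^+=TA$. Use the same acceptance test, and replace $A$ by $A/T$ on rejection.

By (3), neither $f(x)$ nor $AF(x)+\frac12\|x-x^*\|^2$ increases. The latter starts at no more than $R^2$. By (4), a rejection implies $AF(x)>1/(2TH_1)$, so it decreases this potential by at least $1/(4TH_1)$. There are at most $4T\kappa$ rejections. Acceptances outnumber rejections by at most $1+\Lambda/\log T$. The phase therefore costs $O(\Psi)$.

It ends with $F(x)\le\min\{\Delta_0,2TH_0R^2\}$. The logarithmic parameter $\Lambda'$ of this new gap bound satisfies $\Lambda'\le\Lambda$ and $\Lambda'=O(T+N_0)$. Applying (7) with $\Lambda'$, and using $T\le\sqrt{\kappa\Lambda}$, completes the proof. ∎

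Since $\Psi\ge1$, Theorem 1 also covers accuracies with $N_0<1$, by enlarging $H_0$.

### A.3 Proofs of Theorems 2, 3, and 5(a)

**Lemma 7.** *(a) If $\log K=O(\sqrt\kappa)$, then $\mathrm{Shrink}(v,K)$ costs $O(\kappa^{3/4})$ queries. Its output satisfies $G(x)\le2H_0$ if the run is final, and $G(x)\le G(v)/K$ otherwise.*

*(b) From a point known to satisfy $G(x)\le e^sH_0$, where $1\le s\le\kappa$, an $\varepsilon$-solution costs $O(N_0+\sqrt{\kappa s})$ queries.*

*Proof.* (a) In this run, $H_0R^2/\varepsilon'\le\kappa$ and $\Lambda\le1+\log(4K\sqrt\kappa)=O(\sqrt\kappa)$. Theorem 1 gives the cost. The output has $G(x)\le2H_1\varepsilon'$, and Lemma 6(b) gives the stated bounds.

(b) Use the gap bound $e^sH_0/H_1$, returning $x$ if it is at most $\varepsilon$. With $\xi=N_0^2/\kappa$, we have $\Lambda\le2s+(\log\xi)_+$. Hence $\sqrt{\kappa\Lambda}+\Lambda=O(\sqrt{\kappa s}+\sqrt{\kappa\xi})$. ∎

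**Proof of Theorem 2.** Since $x^*$ is a convex combination of vertices, some vertex $v^*$ satisfies $\langle\nabla f(x^*),v^*-x^*\rangle\le0$. Lemma 6(a) gives $G(v^*)\le CH_0$. Querying all vertices and applying Lemma 7(b) to the best one proves the deterministic bound.

If Algorithm 2 leaves its loop after a final run, it has found a point with $G\le2H_0\le CH_0$. Otherwise $v^*$ was deleted at some point $x$, and convexity gives $f(x)<f(v^*)$. In both cases Lemma 7(b) applies with $s=\sqrt\kappa$.

After a run that is not final, every surviving vertex $u$ satisfies
$$G(u)\le CG(x)\le G(v)/2,$$
by Lemmas 6(a) and 7(a). Only vertices strictly better than the uniformly chosen $v$ survive. The conditional expectation of the new $|S|$ is thus at most $|S|/2$. More than $j$ rounds occur with probability at most $n2^{-j}$, and each round costs $O(\kappa^{3/4})$. ∎

**Proof of Theorem 3.** Put $G_0=G(x^0)$ and $K=4C^2\kappa^{3/2}$. Suppose $G(x)\le G_0/(2K)$, and let $g=\nabla f(x)$. Lemma 6(a) gives $G_0\le C(G(x)+H_1R\|g\|)$, so $\|g\|\ge G_0/(2CH_1R)$.

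Let $x^+$ minimize $\langle g,\cdot\rangle$ on the ball. Expanding the square gives $\|x-x^+\|^2\le R\gamma(x)/\|g\|$. Convexity gives $F(x^+)\le D_f(x^+,x)$, and Lemma 6(a) gives $G(x^+)\le CG(x)$. By Assumption 1 and Lemma 6(b),
$$H_1F(x^+)\le\frac{C\sqrt\kappa\,R\,G(x)^2}{\|g\|}\le\frac{KG(x)^2}{2G_0}.$$
Thus $G(x^+)\le\max\{2H_0,KG(x)^2/G_0\}$.

Start from $\mathrm{Shrink}(x^0,2K)$ and iterate $x\gets x^+$, stopping if $g=0$. Until a point with $G\le2H_0$ appears, the quantity $KG(x)/G_0$ is at most $2^{-2^j}$ after $j$ steps. Since $G_0/H_0\le1+\kappa\Delta_0/\varepsilon$, such a point appears within $O(\log(2+\Lambda+\log\kappa))$ steps. Apply Lemma 7(b) to the best iterate. ∎

**Proof of Theorem 5(a).** Lemma 6(a) at $x^*$ gives $G\le CH_0$ on $Q$. Lemma 7(b) yields the bound $O(N_0+\kappa^{3/4})$.

For $w>0$, we use normalized steps as in [1, 2]. Let $r=\min\{w,\kappa^{1/5}/\sqrt{H_1}\}$ and
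$$x_{j+1}=P_Q(x_j-rg_j),\qquad g_j=\nabla f(x_j)/\|\nabla f(x_j)\|,$$
stopping if the gradient vanishes.

If $f(x_j)\ge f(x^*+rg_j)$, convexity gives $\langle g_j,x_j-x^*\rangle\ge r$. The squared distance to $x^*$ then decreases by at least $r^2$. Hence one of the first $\lfloor R^2/r^2\rfloor+1$ points has $f(x_j)<f(x^*+rg_j)$. By Lemma 6(a) on $Q_w$, the best of them has $G\le\exp(\kappa^{1/5})H_0$. Now use Lemma 7(b) and $R^2/r^2\le R^2/w^2+\kappa^{3/5}$. ∎

## B Proofs of the Lower Bounds

**Proof outline.** Every instance is a smoothed maximum. A dominant piece hides the later pieces from the oracle. The geometry of $Q$ forces $f$ to be large wherever that piece contributes curvature. We say that two functions *agree at $x$* if their values and gradients there coincide.

### B.1 A Smoothed Maximum

Let $z_0$ be affine. Let $z_1,\dots,z_k$ be convex with $\beta_i$-Lipschitz gradients, and choose widths $\mu_i>0$. Define
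$$f(x)=\min_{t\ge z_0(x)}\Big\{t+\sum_{i=1}^k\frac{(z_i(x)-t)_+^2}{2\mu_i}\Big\}.\tag{8}$$
Call $i\ge1$ *active* at $x$ if $z_i(x)\ge z_0(x)$. For nonempty $I\subset\{1,\dots,k\}$, let $f_I$ be given by (8) with the sum restricted to $I$ and with $t$ unconstrained.

**Lemma 8.** *(a) The function $f$ is convex and differentiable. It satisfies $f\ge z_0$, $f\ge z_i-\mu_i$ for every $i\ge1$, and $f\le\max_{i\ge0}z_i$.*

*(b) Let $S$ be convex with $\min_Sf=0$. Suppose that for all $x\in S$ and unit vectors $e$,*
$$\sum_{i\text{ active}}\Big(\frac{\langle\nabla z_i(x)-\nabla z_0,e\rangle^2}{\mu_i}+\beta_i\Big)\le H_0+H_1f(x).\tag{9}$$
*Then Assumption 1 holds on $S$.*

*(c) If $z_l(x)\le\max_{i\in I}(z_i(x)-\mu_i)$ for every $l\notin I$, including $l=0$, then $f$ agrees with $f_I$ at $x$.*

*Proof.* (a) The problem in (8) is jointly convex in $(x,t)$. Let $t$ be optimal at $x$, and put $\lambda_i=(z_i(x)-t)_+/\mu_i$. Optimality gives $\sum_i\lambda_i\le1$, so $f(x)\ge t\ge z_i(x)-\mu_i$. Also $t\ge z_0(x)$. The upper bound follows by testing $\max_iz_i(x)$.

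Evaluate the braces at a variable point $x'$ with $t'=t+z_0(x')-z_0(x)$. This defines a differentiable majorant of $f$ that touches it at $x$. Hence the convex function $f$ is differentiable at $x$.

(b) In this majorant, the inactive terms vanish near $x$. For the other terms, use $(a+b)_+^2\le a_+^2+2a_+b+b^2$ and $\lambda_i\le1$. It follows that $\limsup_{s\to0}2D_f(x+se,x)/s^2$ is at most the left side of (9).

On a segment $[x,y]\subset S$, we have $G\le L:=\max\{G(x),G(y)\}$. The restriction of $f-\frac L2\|\cdot\|^2$ to it is continuous and has nonpositive upper symmetric second derivative. By Schwarz's criterion it is concave, which gives Assumption 1.

(c) The optimal $t$ for $f_I(x)$ is at least $\max_{i\in I}(z_i(x)-\mu_i)$. It is therefore feasible in (8), and all omitted terms vanish. Thus $f(x)\le f_I(x)$. Since $f_I$ is a convex minorant of $f$, the two agree at $x$. ∎

### B.2 Proof of Theorem 4(b) and (c)

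**Lemma 9.** *Let $u_1,\dots,u_k$ be affine functions with a common zero in $Q$. Suppose $0\le u_i\le U$ on $Q$, where $U\ge1$, and $\|\nabla u_i\|\le\beta$. Then some $f$ satisfying Assumption 1 has the following property. If $x\in Q$ and $u_i(x)\ge1$, then $F(x)\ge2\varepsilon$, and the oracle answer at $x$ does not depend on $u_{i+1},\dots,u_k$.*

*Proof.* Put $q=\max\{8U,512\beta^2U/H_1\}$, $b_i=2\varepsilon q^{k-i}$, $a_i=16Ub_{i+1}$, and $L_i=\sum_{l\le i}b_lu_l$. Use (8) with
$$z_0=L_k,\qquad z_i=L_i+a_i(u_i-\tfrac12),\qquad\mu_i=a_i/4.$$
Then $f\ge z_0\ge0$ on $Q$, and $f=0$ at the common zero.

An active index has $u_i\ge1/2$. Since $\|\nabla(z_i-z_0)\|\le2\beta a_i$, its contribution to (9) is at most $16\beta^2a_i\le H_1b_iu_i$. These contributions sum to at most $H_1z_0\le H_1f$.

If $u_i\ge1$, then $f\ge b_i\ge2\varepsilon$ and $z_i-\mu_i\ge L_i+4Ub_{i+1}$. The pieces $z_0$ and $z_l$ with $l>i$ are at most
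$$L_i+2Ub_{i+1}+Ua_{i+1}\le L_i+4Ub_{i+1}.$$
Apply Lemma 8(c) with $I=\{1,\dots,i\}$. ∎

**Proof of part (b).** For each proper face $E'$ of $Q$, fix an affine function $u_{E'}$ that is nonnegative on $Q$ and vanishes there exactly on $E'$. The facets of any face $E$ of positive dimension have empty intersection. By compactness, after a common rescaling,
$$\max_{E'\text{ a facet of }E}u_{E'}(x)\ge1\qquad\text{for all such }E\text{ and all }x\in Q.$$
Fix $U$ and $\beta$ valid for this finite family. Let $k=\dim Q$ and $E_0=Q$.

Suppose a method uses $k-1$ queries $x_1,\dots,x_{k-1}$ and returns $x_k$. Given $x_i$, choose a facet $E_i$ of $E_{i-1}$ with $u_{E_i}(x_i)\ge1$, and set $u_i=u_{E_i}$. Lemma 9 supplies the answer at $x_i$ before the later faces are chosen. All $u_i$ vanish at the vertex $E_k$, so the answers belong to one admissible function. For it, $F(x_k)\ge2\varepsilon$. ∎

**Lemma 10.** *Let $f_\sigma$, $\sigma\in\{\pm1\}^k$, be a family of instances. Assign a set $Y_\pi\subset Q$ to each nonempty prefix $\pi$, so that prefixes differing only in their last sign have disjoint sets. Suppose that whenever $\pi$ is a prefix of $\sigma$ and $x\in Q\setminus Y_\pi$, the answer at $x$ is determined by $(x,\pi)$ and $F_\sigma(x)>\varepsilon$. Then randomized methods need at least $k/4-1$ queries.*

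*Proof.* Draw $\sigma$ uniformly and treat the output as query $N+1$. At each query $x$, reveal further signs until the revealed prefix $\pi$ satisfies $x\notin Y_\pi$, or no signs remain. The revealed signs determine the answer.

Each new sign ends this procedure with conditional probability at least $1/2$. The expected total number revealed is therefore at most $2(N+1)$. A successful output forces all $k$ signs to be revealed. By Markov's inequality, the success probability is at most $2(N+1)/k$. ∎

**Proof of part (c).** Let $k=\lfloor\log_2n\rfloor$ and label $2^k$ vertices by sign sequences. Let $\chi_\pi(x)$ be the total barycentric weight of the vertices with prefix $\pi$. Apply Lemma 9 to $u_i=2(1-\chi_{\sigma_{1:i}})$, with $U=2$ and one $\beta$ valid for all prefixes. Then apply Lemma 10 with $Y_\pi=\{\chi_\pi>1/2\}$. ∎

### B.3 Proof of Theorem 4(d)

**Step 1: Construction.** Rescale $Q$ to the unit ball, so that $H_1\ge1/4$. Put $\alpha_1=2^{-21}$, $\alpha_{i+1}=\alpha_i^7$, and $t_i=\alpha_i^2/16$. For $\sigma\in\{\pm1\}^k$, let $p_i$ be the unit vector at angle $\sum_{l\le i}\sigma_l\alpha_l$ in a fixed plane. Set $u_i(x)=1-\langle p_i,x\rangle$.

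On $Q$, we have $\frac12\|x-p_i\|^2\le u_i\le2$. For $l>i$, both $|u_l-u_i|$ and $\|p_l-p_i\|$ are at most $2\alpha_{i+1}$. Use (8) with
$$z_0=u_k,\qquad z_i=u_i+8\alpha_{i+1}(u_i/t_i-1),\qquad\mu_i=4\alpha_{i+1}.$$

**Step 2: Smoothness.** An active index satisfies $u_i\ge3t_i/4$, and hence $z_0\ge t_i/2$. In particular, no index is active at $p_k$, so $f(p_k)=0=f^*$.

Index $i$ contributes at most $(10\alpha_{i+1}/t_i)^2/\mu_i=6400\alpha_i^3$ to (9). If $j$ is the least active index, the total is at most $12800\alpha_j^3\le t_j/8\le f/4$.

**Step 3: Information.** Let $Y_{\sigma_{1:i}}=\{x\in Q:u_i\le2t_i\}$. This set lies within distance $\alpha_i/2$ of $p_i$. The two choices of $\sigma_i$ give centers at distance $2\sin\alpha_i>\alpha_i$, so their sets are disjoint.

Outside this set, $z_i-\mu_i\ge u_i+4\alpha_{i+1}$. The pieces $z_0$ and $z_l$ with $l>i$ are at most $u_i+2\alpha_{i+1}+256\alpha_{i+1}^5$. Thus Lemma 8(c) applies with $I=\{1,\dots,i\}$, and $f>2t_k$.

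Finally, $f\le3$ on $Q$. Step 2 did not use $H_0$, so we may multiply $f$ by $\Delta_0/3$. Lemma 10 applies whenever $2t_k\Delta_0/3\ge\varepsilon$. Since $\log(1/t_k)=O(7^k)$, we can take $k=\log_7\Lambda-O(1)$. ∎

### B.4 A Simplex of Paths

Take a complete $B$-ary tree of depth $\ell$, with one coordinate for each non-root node, and put $\delta^2=R^2/(2\ell)$. Let $Q$ be the convex hull of the indicator vectors of the root-to-leaf paths, multiplied by $\delta$. These vectors are linearly independent, so $Q$ is a simplex. Its diameter is $R$.

For a path $\sigma$, set $u_i(x)=1-x_{\sigma_{1:i}}/\delta$. The gradients of these functions are orthogonal and have norm $1/\delta$. All $u_i$ vanish at the vertex $\sigma$, and
$$0\le u_1\le\dots\le u_\ell\le1\quad\text{on }Q.\tag{10}$$
Given $\tau>0$, call $x$ *$i$-fresh* if $|u_k(x)-1|\le\tau$ for all $k\ge i$.

**Lemma 11.** *Let $N\le\ell$, $w\le\delta$, and $B\ge12\ell^3/\tau^2$. Suppose that for each $i\le N$, the instance $f_\sigma$ agrees at every $i$-fresh point of $Q_w$ with a function depending only on $\sigma_{1:i}$. Then every randomized method making fewer than $N$ queries in $Q_w$ has, for some $\sigma$, an $N$-fresh output with probability at least $2/3$.*

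*Proof.* Draw $\sigma$ uniformly. Pad the run to $N-1$ queries and call the output $x_N$. First answer query $i$ using the function that depends on $\sigma_{1:i}$. Then $x_i$ depends only on the random seed and $\sigma_{1:i-1}$.

Given these, each node $\sigma_{1:k}$ with $k\ge i$ is uniform over at least $B$ nodes. Since $\|x_i\|^2\le4\ell\delta^2$, Markov's inequality gives
$$\Pr\big(|u_k(x_i)-1|>\tau\big)\le\frac{4\ell}{B\tau^2}.$$
A union bound over at most $\ell^2$ pairs shows that every $x_i$ is $i$-fresh with probability at least $2/3$. On this event, induction shows that the run equals the true run on $f_\sigma$. Averaging over $\sigma$ finishes the proof. ∎

### B.5 Proof of Theorem 4(a)

**Step 1: Construction.** Take $\ell=2N$ and $w=0$. Put
$$q=\max\{1+1100N/\kappa,\ 2^{1/N}\},\qquad\eta=1-1/q,\qquad\tau=\eta/8.$$
Let $a_i=\frac12\Delta_0q^{-i}$, $b_i=a_{i-1}-a_i$, and $L_i=\sum_{k\le i}b_ku_k$. Use (8) with
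$$z_0=L_{2N},\qquad z_i=L_i+a_i(4u_i-2),\qquad\mu_i=\eta a_i/2\qquad(1\le i\le N).$$
By Lemma 8(a), $0\le f\le2a_0=\Delta_0$ on $Q$, and $f=0$ at the vertex $\sigma$.

**Step 2: Smoothness.** Let $j$ be the least active index. Then $u_j\ge1/2$. By (10) and $q^N\ge2$,
$$f\ge z_0\ge\tfrac12(a_{j-1}-a_{2N})\ge qa_j/4.$$
For a unit vector $e$, put $e_k=\delta\langle\nabla u_k,e\rangle$, so that $\sum_ke_k^2\le1$. Since $\sum_{k>i}b_k\le a_i$, Cauchy–Schwarz gives
$$\frac{\langle\nabla(z_i-z_0),e\rangle^2}{\mu_i}\le\frac{2}{\eta\delta^2}\Big(32a_ie_i^2+2\sum_{k>i}b_ke_k^2\Big).$$
The $b_k$ decrease, so $(k-j)b_k\le a_j$. Summing over $i\ge j$ bounds the left side of (9) by
$$\frac{68a_j}{\eta\delta^2}\le\frac{272f}{(q-1)\delta^2}=\frac{1088Nf}{(q-1)R^2}\le H_1f.$$

**Step 3: Information.** At an $i$-fresh point, $z_i-\mu_i\ge L_i+a_i+a_{i+1}$. Everywhere on $Q$, we have $z_0\le L_i+a_i$ and $z_k\le L_i+a_i+a_k$ for $k>i$. Lemmas 8(c) and 11 therefore apply. An $N$-fresh output satisfies
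$$f\ge a_N\ge\frac{\Delta_0}{4}(1+1100N/\kappa)^{-N}.$$

**Step 4: Query count.** If $\Delta_0\ge8\varepsilon$, success requires $N\log(1+1100N/\kappa)\ge\Lambda/5$. The inequality $\log(1+t)\le t$ gives $N=\Omega(\sqrt{\kappa\Lambda})$. Moreover, either $N>\Lambda$ or $N\ge\Lambda/(5\log(1+1100\Lambda/\kappa))$. Together these give $N=\Omega(\Psi)$. ∎

### B.6 Proof of Theorem 5(b)

In Appendix B.5, the linear piece $z_0$ made $f$ large wherever curvature occurred. We replace it by pieces that vanish near the solution, each of which bounds the curvature of its predecessor.

**Step 1: Parameters.** Let $m$ be the largest multiple of $32$ not exceeding $J^{1/3}/6$. For large $J$, we have $m\ge128$. Set
$$s=m^2/256,\qquad\ell=sm,\qquad N=\ell/2,\qquad\tau=\frac1{64m},\qquad\omega=\frac1{8\sqrt m}.$$
Then $s\ge64$ is even, $N=\Theta(J)$, and
$$H_1\delta^2\ge2^{17}m,\qquad w\le\delta/16.\tag{11}$$

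Split $1,\dots,\ell$ into $s$ consecutive blocks of length $m$. Let $U_j$ be the average of $u_i$ over block $j$. Its gradient has norm $1/(\delta\sqrt m)$. By (10) and (11), on $Q_w$,
$$U_l-\omega\le U_j\le1+\omega\quad(l\le j),\qquad u_i\le U_{j+1}+\tfrac18\quad(i\text{ in block }j<s).\tag{12}$$

**Step 2: Window functions.** Define
$$c_1=\tfrac12,\qquad c_{k+1}=c_k-\frac1{m\sqrt{k+1}}-\frac{\omega}{k+1}.$$
Since $2\sqrt s/m+\omega\log s\le1/4$, we have $c_k\in[1/4,1/2]$ for $k\le s$. For $1\le k\le j\le s$, put
$$\psi_{j,k}=\frac1{\sqrt k}\sum_{l=j-k+1}^j(U_l-c_k),\qquad\psi_j=\max_k\psi_{j,k}.$$
Each $\psi_j$ is convex, is $1/(\delta\sqrt m)$-Lipschitz, and depends only on $\sigma_{1:jm}$. Direct substitution gives
$$\psi_{j+1,k+1}=\sqrt{\frac k{k+1}}\,\psi_{j,k}+\frac{U_{j+1}-c_k+\omega}{\sqrt{k+1}}+\frac1m.$$
If $\psi_{j,k}\ge0$, the middle term is nonnegative by (12). The last two terms always sum to at most $1$, and $\psi_{j,1}\le1$. Hence, on $Q_w$ and for $j<s$,
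$$\psi_j\ge0\ \Longrightarrow\ \psi_{j+1}\ge\frac1m,\qquad\psi_{j+1}\le(\psi_j)_++1,\qquad\psi_1\le1.\tag{13}$$

Let $\tilde\psi_j(x)=\min_y\{\psi_j(y)+2\|y-x\|^2/\delta^2\}$. This Moreau envelope is convex, keeps the Lipschitz bound of $\psi_j$, and has a $4/\delta^2$-Lipschitz gradient. It satisfies $\psi_j-1/(8m)\le\tilde\psi_j\le\psi_j$.

**Step 3: The instance.** Put $M_j=2^{s-j}H_0\delta^2/8$ and $a_i=8M_02^{-i/m}$. For $i$ in block $j$, we have $8M_j\le a_i\le16M_j$. Use (8) with $z_0=0$ and two families of pieces:
$$z_i=a_i(4u_i-3)\quad\text{with width }\mu_i=\frac{a_i}{8m}\qquad(1\le i\le N),$$
$$\zeta_j=M_j\tilde\psi_j\quad\text{with width }\nu_j=\frac{M_j}{4m}\qquad(1\le j\le s).$$

Then $f\ge0$ everywhere, and $f=0$ on the open set $\{\max_iu_i<1/4\}$. This set contains the vertex $\sigma$, so it meets the relative interior of $Q$. The gradient vanishes there. Lemma 8(a) also gives
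$$f\ge\zeta_j-\nu_j\ge M_j\Big(\psi_j-\frac1{2m}\Big).\tag{14}$$

**Step 4: Smoothness on $Q_w$.** The piece $\zeta_j$ contributes at most $8M_j/\delta^2$ to (9). Let $j$ be the least active index in this family. If $j=s$, the contribution is at most $H_0$. Otherwise (13) and (14) give $f\ge M_j/(4m)$, and the family contributes at most $16M_j/\delta^2\le64mf/\delta^2$.

Now let $z_i$ be the first active piece of the other family, with $i$ in block $j\le s/2$. By orthogonality, this family contributes at most $128ma_i/\delta^2$. Activity means $u_i\ge3/4$, so (12) gives $\psi_{j+1}\ge U_{j+1}-1/2\ge1/8$. By (14),
$$f\ge M_{j+1}/16\ge a_i/512.$$
The contribution is thus at most $2^{16}mf/\delta^2$. Together with (11), these estimates prove (9).

**Step 5: Information.** Let $x\in Q_w$ be $i$-fresh, with $i\le N$ in block $j$. Then
$$z_i-\mu_i\ge a_i\Big(1-\frac3{16m}\Big)\ge\frac{a_i}2\ge2M_{j-1}.$$
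For $k>i$, the inequality $2^{-1/m}\le1-1/(2m)$ gives
$$z_k\le a_i\Big(1-\frac1{2m}\Big)\Big(1+\frac1{16m}\Big)\le z_i-\mu_i.$$

Put $P=(\psi_{j-1}(x))_+$, with $P=0$ if $j=1$. For $l\ge1$, (13) yields
$$\zeta_{j-1+l}\le M_{j-1}2^{-l}(P+l)\le M_{j-1}(P+1)/2.$$
If $P\le2$, this is at most $z_i-\mu_i$. If $P>2$, it is at most $\zeta_{j-1}-\nu_{j-1}$ by (14). Lemma 8(c) thus applies to the pieces $z_1,\dots,z_i,\zeta_1,\dots,\zeta_{j-1}$, all of which depend only on $\sigma_{1:i}$.

**Step 6: The final gap.** By Lemma 11, a method with fewer than $N$ queries has, for some $\sigma$, an $N$-fresh output with probability at least $2/3$. At such a point,
$$f\ge\frac{a_N}2=\frac{2^{s/2}}{4sm}\,H_0R^2>H_0R^2\ge\varepsilon.$$
The strict inequality uses $m\le2s$ and $2^{s/2}>8s^2$ for $s\ge64$. Hence at least $N=\Omega(J)$ queries are necessary. ∎
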